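\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{A direct derivation of the waiting-time distribution\\ in a two-station queue with dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the results of Vlasiou, Adan and Boxma on a server who alternates between two stations. In their first model, a finite irreducible Markov chain modulates general service times and exponential or mixed-Erlang preparation times. In the second, service times are exponential, and a service of length $t$ is followed by a preparation time with transform $\chi(s)\ee^{-\psi(s)t}$, where $\chi$ and $\psi$ are rational. In both models we read off the waiting-time density by averaging translates of a known density. No Wiener--Hopf problem has to be solved. One elementary lemma shows both that the steady state exists and that the linear systems for the coefficients have a unique solution.
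\end{abstract}

\section{Introduction}
A single server visits two stations in turn and serves one customer per visit. Neither station ever runs out of customers. When the server leaves a station, the next customer there begins a preparation, and the server must wait if it is unfinished on his return. Write $A_n$ and $B_n$ for the service and preparation times of customer $n$, and $W_n$ for the time the server spends waiting for that customer. With $x^+=\max\{0,x\}$,
\begin{equation}\label{recursion}
W_{n+1}=(X_n-W_n)^+,\qquad X_n=B_{n+1}-A_n,\qquad n\geqslant1.
\end{equation}

The recursion originates in the study of warehouse carousels \cite{park03}, and it is analysed for independent service and preparation times in \cite{vlasiou07,vlasiou05}. Vlasiou, Adan and Boxma \cite{vab} found the steady-state distribution under two forms of dependence. In the first, a finite Markov chain selects the distributions, and preparation times are exponential or mixed-Erlang (their Theorems~1 and~2). In the second, services are exponential, and each preparation time depends on the preceding service through a transform built from two rational functions (their Theorem~3). The corresponding models for Lindley's recursion $W_{n+1}=(X_n+W_n)^+$ are treated in \cite{adan03} and \cite{boxma93}.

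We prove all three theorems from one observation. For $x>0$, we have $W_{n+1}=x$ exactly when $X_n=x+W_n$. So if the $X_n$ are i.i.d.\ with density $f$ on $(0,\infty)$, the steady-state waiting time $W$ has density
\begin{equation}\label{idea}
f_W(x)=\e[f(x+W)],\qquad x>0.
\end{equation}
Translating an exponential only multiplies it by a constant. Hence, if $f$ is a sum of exponentials, $f_W$ is a sum of the same exponentials. For Lindley's recursion this argument fails, since the analogue of \eqref{idea} also involves the distribution of $X_n$ on the negative half-line.

The proofs in \cite{vab} work with an equation for the transform of $W$. For the second model this equation is solved by Wiener--Hopf decomposition and Liouville's theorem, and the coefficients are then obtained by repeated differentiation. Later work on recursions with a negative multiplier takes the Wiener--Hopf route as well; see Boxma, L\"opker, Mandjes and Palmowski \cite[Section~3]{blmp} and Dimitriou \cite[Section~3.1]{dimitriou}. Identity \eqref{idea} removes these steps, and for the second model it gives a linear system in closed form.

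The closest precedents for our method concern independent $A_n$ and $B_n$. Vlasiou \cite{vlasiou07} solves the steady-state equation when the tail $\p[B>x+y]$ splits into a finite sum of products $g(x)h(y)$, and the idea of separating variables is taken from there. The memoryless explanation of the result for phase-type preparations appears in \cite{vlasiou05}, in \cite{vab} and in \cite[Remark~1]{blmp}. Here the separation is applied to the difference $X_n$, so that dependence between its two terms costs nothing.

We also prove that the linear systems are uniquely solvable. In \cite{vab} this is inferred from the uniqueness of the stationary distribution. A solution of a linear system need not define a positive measure, however, so that inference needs a further step; the same question is left open for a related system in \cite[Remark~2]{blmp}. Lemma~\ref{lem} gives uniqueness among complex measures. It also replaces both the regenerative argument in \cite{vab} and the stability theorem quoted there from \cite{vlasiou07}. The only outside results we use are standard facts on finite Markov chains, Banach's fixed point theorem and the uniqueness theorem for Fourier transforms.

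Section~\ref{s:markov} contains the lemma and treats the first model, with exponential preparation times in Section~\ref{ss:exp} and mixed-Erlang ones in Section~\ref{ss:ph}. Section~\ref{s:joint} treats the second model and ends with examples.

\section{Markov-modulated dependencies}\label{s:markov}
Let $\{Z_n\}$ be an irreducible aperiodic Markov chain on $\{1,\ldots,M\}$, with transition matrix $\mathbf P=(p_{i,j})$ and stationary distribution $(\varpi_j)$. Given $Z_n=i$ and the history up to $W_n$, the chain moves to $j$ with probability $p_{i,j}$, and $X_n$ is then drawn from a distribution that depends only on $(i,j)$. Thus $(W_n,Z_n)$ is a Markov chain. For a finite complex measure $\nu$ on $[0,\infty)$ we write $\hat\nu(s)=\int\ee^{-sw}\nu(\dd w)$.

We begin with stability. Returns to zero are also the basis of the stability arguments in \cite{vlasiou07,vab}, and the contraction at the end of the proof is Doeblin's classical argument; cf.\ \cite[Chapter~16]{meyn}.

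\begin{lemma}\label{lem}
Suppose that, given any possible transition from $i$ to $j$, the distribution of $X_n$ is unbounded above and has a density $f_{i,j}$ on $(0,\infty)$. Then $(W_n,Z_n)$ converges in distribution to a limit $(W,Z)$ that does not depend on the initial state. The measures $\p[W\in\cdot\,;Z=j]$ form the only family $\nu=(\nu_1,\ldots,\nu_M)$ of finite complex measures on $[0,\infty)$ in which each $\nu_j$ has total mass $\varpi_j$ and has on $(0,\infty)$ the density
\begin{equation}\label{balance}
\sum_{i=1}^M p_{i,j}\int f_{i,j}(x+w)\,\nu_i(\dd w).
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the transition kernel of $(W_n,Z_n)$. By \eqref{recursion}, the $j$-th component of $\nu T$ has density \eqref{balance} on $(0,\infty)$, and its total mass is $\sum_i p_{i,j}\hat\nu_i(0)$. These data determine its atom at zero. The conditions on $\nu$ are therefore equivalent to requiring that $\nu T=\nu$ and that $\nu$ has total mass one.

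Since $W_{n+1}\leqslant X_n^+$, we have $W_{n+2}\geqslant X_{n+1}-X_n^+$. So, whatever the value of $W_n$,
\[
X_{n+1}\geqslant X_n^++X_{n+2}\quad\Longrightarrow\quad W_{n+3}=0 .
\]
Given the path of $\{Z_n\}$, the three variables on the left are independent and $X_{n+1}$ is unbounded above, so this event has positive probability. Choose $m\geqslant3$ such that all entries of $\mathbf P^m$ are positive, and require the event in the last three of $m$ steps. This shows that, for some $\varepsilon>0$, the kernel $T^m$ gives mass at least $\varepsilon$ to the state $(0,1)$ from every starting point.

The kernel $T^m-\varepsilon\delta_{(0,1)}$ is thus non-negative with mass $1-\varepsilon$, and it acts as $T^m$ on measures of total mass zero. Hence $T^m$ contracts total variation distance by the factor $1-\varepsilon$ on the complex measures of total mass one. By Banach's theorem there is a $\pi$ such that $\nu T^{mk}\to\pi$ for every such $\nu$. Applying this to $\nu,\nu T,\ldots,\nu T^{m-1}$ gives $\nu T^n\to\pi$. So $\pi$ is an invariant probability measure, and $\nu T=\nu$ forces $\nu=\pi$.
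\end{proof}

In the first model of \cite{vab}, given a transition from $i$ to $j$, the times $A_n$ and $B_{n+1}$ are independent with distributions $F_{A\mid i}$ and $F_{B\mid j}$. Here $F_{A\mid i}$ is any distribution on $[0,\infty)$, and $\alpha_i$ denotes its Laplace--Stieltjes transform. In both cases below, $F_{B\mid j}$ has a density $f_{B\mid j}$ and unbounded support. The lemma therefore applies, and \eqref{balance} becomes
\begin{equation}\label{balance2}
\sum_{i=1}^M p_{i,j}\iint f_{B\mid j}(x+a+w)\,F_{A\mid i}(\dd a)\,\nu_i(\dd w).
\end{equation}
Put $F_{W,j}(x)=\p[W\leqslant x\,;Z=j]$ and $\omega_j(s)=\e[\ee^{-sW};Z=j]$, and let $f_{W,j}$ be the density of $F_{W,j}$ on $(0,\infty)$. The rates $\mu_j>0$ below need not be distinct.

\subsection{Exponential preparation times}\label{ss:exp}

\begin{theorem}[{\cite[Theorem~1]{vab}}]\label{th:exp}
Suppose that $F_{B\mid j}$ is exponential with rate $\mu_j$, and put $c_j=\sum_{i}p_{i,j}\,\alpha_i(\mu_j)\,\omega_i(\mu_j)$. Then
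\begin{equation}\label{exp}
F_{W,j}(0)=\varpi_j-c_j,\qquad f_{W,j}(x)=c_j\,\mu_j\ee^{-\mu_jx},\qquad j=1,\ldots,M.
\end{equation}
The $M^2$ numbers $\omega_i(\mu_j)$ form the only solution of the linear system
\begin{equation}\label{expsystem}
\omega_j(\mu_\ell)=\varpi_j-\frac{\mu_\ell}{\mu_j+\mu_\ell}\sum_{i=1}^M p_{i,j}\,\alpha_i(\mu_j)\,\omega_i(\mu_j),\qquad j,\ell=1,\ldots,M.
\end{equation}
\end{theorem}

\begin{proof}
For any $\nu$, expression \eqref{balance2} equals $\mu_j\ee^{-\mu_jx}\sum_ip_{i,j}\,\alpha_i(\mu_j)\,\hat\nu_i(\mu_j)$. Taking for $\nu$ the limiting distribution gives \eqref{exp}, and the transform of \eqref{exp} at $\mu_\ell$ is \eqref{expsystem}.

Conversely, insert any solution $(v_{i,j})$ of \eqref{expsystem} in place of $(\omega_i(\mu_j))$ in \eqref{exp}. This defines measures $\nu_j$ of total mass $\varpi_j$, and the system states that $\hat\nu_i(\mu_j)=v_{i,j}$. Hence $\nu_j$ has the density \eqref{balance2}. By Lemma~\ref{lem}, $\nu$ is the limiting distribution, so $v_{i,j}=\omega_i(\mu_j)$.
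\end{proof}

\subsection{Phase-type preparation times}\label{ss:ph}
Let $g_{j,k}(x)=\mu_j^kx^{k-1}\ee^{-\mu_jx}/(k-1)!$ be the Erlang density with $k$ phases of rate $\mu_j$, and let $\kappa_1,\ldots,\kappa_N$ be probabilities with sum one. A superscript $(m)$ denotes the $m$-th derivative.

\begin{theorem}[{\cite[Theorem~2]{vab}}]\label{th:ph}
Suppose that $f_{B\mid j}=\sum_{k=1}^N\kappa_kg_{j,k}$, and put
\begin{equation}\label{cjl}
c_{j,\ell}=\frac{(-\mu_j)^\ell}{\ell!}\sum_{i=1}^Mp_{i,j}\sum_{m=0}^\ell\binom{\ell}{m}\alpha_i^{(\ell-m)}(\mu_j)\,\omega_i^{(m)}(\mu_j).
\end{equation}
Then, for $j=1,\ldots,M$,
\begin{equation}\label{ph}
F_{W,j}(0)=\varpi_j-\sum_{k=1}^N\sum_{\ell=0}^{k-1}\kappa_kc_{j,\ell},\qquad
f_{W,j}(x)=\sum_{k=1}^N\sum_{\ell=0}^{k-1}\kappa_kc_{j,\ell}\,g_{j,k-\ell}(x).
\end{equation}
The $M^2N$ numbers $\omega_i^{(m)}(\mu_j)$, $0\leqslant m<N$, form the only solution of the linear system obtained by evaluating
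\begin{equation}\label{phsystem}
\omega_j(s)=\varpi_j-\sum_{k=1}^N\sum_{\ell=0}^{k-1}\kappa_kc_{j,\ell}\Bigl(1-\Bigl(\frac{\mu_j}{\mu_j+s}\Bigr)^{k-\ell}\Bigr),\qquad j=1,\ldots,M,
\end{equation}
and its first $N-1$ derivatives at $s=\mu_1,\ldots,\mu_M$.
\end{theorem}

\begin{proof}
By the binomial theorem,
\[
g_{j,k}(x+y)=\sum_{\ell=0}^{k-1}g_{j,k-\ell}(x)\,\frac{(\mu_jy)^\ell}{\ell!}\,\ee^{-\mu_jy}.
\]
Use this in \eqref{balance2} with $y=a+w$. The integral of $y^\ell\ee^{-\mu_jy}$ is $(-1)^\ell(\alpha_i\hat\nu_i)^{(\ell)}(\mu_j)$. By Leibniz's rule, \eqref{balance2} is therefore the density in \eqref{ph}, with $\hat\nu_i$ in place of $\omega_i$ in \eqref{cjl}. For the limiting distribution this gives \eqref{ph}, whose transform is \eqref{phsystem}.

Conversely, insert any solution of the system in \eqref{cjl} and \eqref{ph}. This defines measures $\nu_j$ of total mass $\varpi_j$, and the system states that the inserted numbers are the $\hat\nu_i^{(m)}(\mu_j)$. Hence $\nu_j$ has the density \eqref{balance2}, and Lemma~\ref{lem} gives $\hat\nu_i=\omega_i$.
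\end{proof}

\begin{remark}[Periodic chains]
If $\mathbf P$ is irreducible but periodic, the lemma and both theorems hold with Ces\`aro limits. Indeed, every state leads to state $1$ in $k$ steps for some $3\leqslant k\leqslant M+2$. The proof of the lemma then shows that $S=(T+\cdots+T^{M+2})/(M+2)$ is a contraction, with some factor $1-\varepsilon$ and fixed point $\pi$. As $\pi T$ is also fixed by $S$, we have $\pi T=\pi$. Any $T$-invariant measure of mass one is fixed by $S$, and so equals $\pi$. Finally, the averages $\sigma_n=n^{-1}\sum_{k<n}\nu T^k$ satisfy $\varepsilon\|\sigma_n-\pi\|\leqslant\|\sigma_n-\sigma_nS\|\to0$.
\end{remark}

\section{Preparation times depending on the previous service time}\label{s:joint}
In the second model of \cite{vab}, the pairs $(A_n,B_{n+1})$ are independent copies of a pair $(A,B)$, and are independent of $W_1$. The service time $A$ is exponential with rate $\lambda$, and for $t\geqslant0$
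\begin{equation}\label{dependence}
\e[\ee^{-sB}\mid A=t]=\chi(s)\,\ee^{-\psi(s)t},\qquad \chi=\frac{P_1}{Q_1},\quad\psi=\frac{P_2}{Q_2},
\end{equation}
where $P_1,P_2,Q_1,Q_2$ are polynomials. We need \eqref{dependence} only for imaginary $s$, so $B$ may take negative values, as in the Brownian example of \cite{vab}. Put $X=B-A$ and
\[
D(s)=Q_1(s)\bigl((\lambda-s)Q_2(s)+P_2(s)\bigr).
\]
Since $\psi(0)=0$, this is not the zero polynomial.

\subsection{The waiting-time distribution}
As in \cite{vab}, the theorem is formulated for simple zeros of $D$. Multiple zeros are covered in Remark~\ref{rem:multiple}.

\begin{theorem}[{\cite[Theorem~3]{vab}, with an explicit system}]\label{th:joint}
Suppose that $A$ is exponential with rate $\lambda$, that \eqref{dependence} holds, and that the zeros $r_1,\ldots,r_K$ of $D$ are simple. Then $W_n$ converges in distribution to a limit $W$ that does not depend on $W_1$, and
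\[
F_W(0)=c_0,\qquad f_W(x)=\sum_{i=1}^Kc_i\,\ee^{r_ix},\quad x>0.
\]
Here $c_i=0$ if $\re r_i\geqslant0$. With $I=\{i:\re r_i<0\}$ and $a_i=\lambda P_1(r_i)Q_2(r_i)/D'(r_i)$, the other coefficients form the only solution of
\begin{equation}\label{system}
c_0-\sum_{j\in I}\frac{c_j}{r_j}=1,\qquad
c_i=a_i\Bigl(c_0-\sum_{j\in I}\frac{c_j}{r_i+r_j}\Bigr),\quad i\in I.
\end{equation}
\end{theorem}

\begin{proof}
For imaginary $s$, the transform in \eqref{dependence} has modulus at most one for all $t$, so $\re\psi(s)\geqslant0$ wherever $\chi(s)\neq0$. Integrating over $A$ gives
\begin{equation}\label{transformX}
\e[\ee^{-sX}]=\frac{\lambda\chi(s)}{\lambda-s+\psi(s)}=\frac{\lambda P_1(s)Q_2(s)}{D(s)},\qquad \re s=0.
\end{equation}
This rational function is bounded on the imaginary axis, so it has no pole there or at infinity. It thus equals a constant plus the sum of the terms $a_i/(s-r_i)$ with $\re r_i\neq0$. The constant is the transform of an atom at zero. The function $1/(s-r)$ is the transform of $\ee^{rx}$ on $(0,\infty)$ if $\re r<0$, and of $-\ee^{rx}$ on $(-\infty,0)$ if $\re r>0$. A finite complex measure is determined by its Fourier transform, so $X$ has on $(0,\infty)$ the density
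\[
f(x)=\sum_{i\in I}a_i\,\ee^{r_ix}.
\]

If $f\equiv0$, then $W_n=0$ for $n\geqslant2$ and $a_i=0$ for $i\in I$, and the theorem is immediate. Otherwise $f$, being analytic, vanishes on no half-line. Then $X$ is unbounded above, and Lemma~\ref{lem} applies with $M=1$. Expression \eqref{balance} becomes
\[
\int f(x+w)\,\nu(\dd w)=\sum_{i\in I}a_i\,\hat\nu(-r_i)\,\ee^{r_ix}.
\]
So the distribution of $W$ has the form $\nu=c_0\delta_0+\sum_{j\in I}c_j\ee^{r_jx}\,\dd x$. Any measure of this form has $\hat\nu(s)=c_0+\sum_{j\in I}c_j/(s-r_j)$. As the exponentials are linearly independent, the conditions of the lemma read $\hat\nu(0)=1$ and $c_i=a_i\hat\nu(-r_i)$ for $i\in I$. This is \eqref{system}, which therefore has exactly one solution.
\end{proof}

\begin{remark}[Multiple zeros]\label{rem:multiple}
Let each zero $r$ of $D$ have multiplicity $m_r$. The partial fractions of \eqref{transformX} are now $a_{r,k}/(s-r)^{k+1}$ with $0\leqslant k<m_r$, and in the proof $\ee^{rx}$ is replaced by $h_{r,k}(x)=x^k\ee^{rx}/k!$. Thus $f=\sum a_{r,k}h_{r,k}$, where this sum and those below involve only the zeros with $\re r<0$. Since $h_{r,k}(x+w)=\sum_{\ell=0}^k h_{r,k-\ell}(x)h_{r,\ell}(w)$, the same argument gives $F_W(0)=c_0$ and $f_W=\sum c_{r,k}h_{r,k}$. With $\omega(s)=c_0+\sum c_{r,k}/(s-r)^{k+1}$, the coefficients form the only solution of
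\[
\omega(0)=1,\qquad c_{r,k}=\sum_{\ell=0}^{m_r-1-k}a_{r,k+\ell}\,\frac{(-1)^\ell}{\ell!}\,\omega^{(\ell)}(-r).
\]
\end{remark}

\begin{remark}[Other service times]
After \eqref{transformX}, the proof uses only that $\e[\ee^{-sX}]$ is rational. If \eqref{dependence} holds and $A$ has a rational transform $\alpha$, then $\e[\ee^{-sX}]=\chi(s)\,\alpha(\psi(s)-s)$, so the argument applies with $D$ replaced by the denominator of this function. For a mixture of Erlang distributions with rate $\lambda$ and at most $n$ phases, one may take $Q_1(s)\bigl((\lambda-s)Q_2(s)+P_2(s)\bigr)^n$. This recovers the extension indicated in \cite{vab}.
\end{remark}

\subsection{Examples}
Suppose that $f(x)=q\theta\ee^{-\theta x}$, so that $q=\p[X>0]$. Solving \eqref{system} gives
\[
\p[W=0]=\frac{2-q}{2+q},\qquad \e[W]=\frac{2q}{(2+q)\theta}.
\]
With $\lambda=1$, this covers the three cases compared numerically in \cite{vab}.
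\begin{itemize}
\item If $B$ is exponential with rate $\mu$ and independent of $A$, then $\theta=\mu$ and $q=1/(1+\mu)$.
\item If $B=cA$ with $c>1$, then $\theta=1/(c-1)$ and $q=1$. Hence $\p[W=0]=1/3$ and $\e[W]=2(c-1)/3$, as found in \cite{vab}. For $c\leqslant1$ the set $I$ is empty and $W=0$.
\item If $B$ is the value at time $A$ of an independent compound Poisson process with rate $\gamma$ and exponential jumps of mean one, then \eqref{transformX} equals $(1+s)/(1+\gamma s-s^2)$. Hence $\theta=(\sqrt{\gamma^2+4}-\gamma)/2$ and $q=(1-\theta)/(1+\theta^2)$.
\end{itemize}

\end{document}
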